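# From Finite/Fixed-Time Stability to Oracle Complexity: A Golden-Ratio Exponent for Deterministic First-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A globally exponentially stable gradient flow with a Lipschitz right-hand side can be rescaled to reach the minimizer in finite or fixed time. We determine what remains of this guarantee when gradient evaluations are counted. Let the gradient be $L$-Lipschitz, let the flow have decay rate $\rho$ and overshoot $M$, and let the minimizer lie in the unit ball. Convexity is not assumed. For $L/\rho\ge100$ and unrestricted dimension, the deterministic complexity of locating the minimizer within distance $1/2$ is $M^{\alpha L/\rho}$ with $\alpha=(3-\sqrt5)/2$, up to factors polynomial in $L/\rho$ and $\log M$. Euler discretization of the rescaled flow does not attain this bound. For every continuous scaling by the gradient norm with effective step size at most $2/L$, its exponent is at least $1/2$, already in the plane.

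## I. Introduction

Normalizing a gradient flow can make it converge in finite time [1], [2], and an additional superlinear gain can make the settling time uniformly bounded [3]. These results use convexity or a Polyak–Łojasiewicz (PL) type inequality. Ozaslan and Jovanović [4] showed that exponential stability and Lipschitz continuity suffice for finite-time stability, and they obtained fixed-time stability under a further growth condition. Garg [5] has since studied such scalings for classes of asymptotically stable systems.

Under the PL inequality, the continuous-time guarantee has a discrete counterpart, because gradient descent converges linearly at a rate set by the PL and Lipschitz constants [6]. The hypothesis of [4] concerns only the exact trajectories. This raises the following question:

- *If a gradient flow is known only to be Lipschitz and exponentially stable, how many gradient evaluations does it take to find the point that the scaled flow reaches in fixed time?*

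We answer it for deterministic algorithms in unrestricted dimension. For $\kappa=L/\rho\ge100$, the number is
$$
M^{\alpha\kappa},\qquad \alpha=\frac{3-\sqrt5}{2}\approx0.382,
$$
up to factors polynomial in $\kappa$ and $\log M$. The constant $\alpha$ is the inverse square of the golden ratio. The results of [4] therefore have no deterministic counterpart with polynomial cost, even for gradient flows. Moreover, Euler discretizations of the scaled flows, with steps capped at $2/L$, have exponent at least $1/2$. Our optimal algorithm does better by returning to earlier iterates and integrating again with finer steps.

The closest earlier work concerns the cost of following a trajectory. Elkabetz and Cohen [7] showed that gradient descent may need exponentially small steps to track a nonconvex gradient flow. The complexity of initial value problems is studied in [8]–[10]. Those bounds do not apply here, since an algorithm that seeks the minimizer need not follow any trajectory. The lower bounds of Carmon et al. [11] for stationary points cover all algorithms, but they impose no stability on the flow. Our construction borrows two ideas: hiding small bumps between queries, which is standard in information-based complexity [8], [9], and revealing coordinates one at a time under an adversarial rotation [11], [12]. We are not aware of earlier work that identifies the exponent $\alpha$ or the recursions that produce it.

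Section II defines the problem class and the oracle model. Section III proves the matching bounds, Section IV applies them to scaled gradient flows, and Section V concludes.

## II. Problem formulation and background

### A. Exponential stability

Let $M\ge1$ and $L\ge\rho>0$. We denote by $\mathcal F_n(L,M,\rho)$ the set of functions $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient for which there is a point $x^\star$, $\|x^\star\|\le1$, such that every solution of $\dot x=-\nabla f(x)$ satisfies
$$
\|x(t)-x^\star\|\le Me^{-\rho t}\|x(0)-x^\star\|,\qquad t\ge0. \tag{1}
$$
Since $f$ decreases along solutions, $x^\star$ is its unique minimizer. We write
$$
\kappa=L/\rho,\qquad \Lambda=\kappa(1+\log M).
$$
Multiplying $f$ by a positive constant changes neither $M$ nor $\kappa$, so $L$ may be normalized freely. Logarithms are natural, and $C,C_1,C_2,\dots\ge1$ are absolute constants. The value of $C$ may change between occurrences.

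### B. Finite/fixed-time scaling

For gradient flows, the dynamics of [4] are
$$
\dot x=-\sigma(\|\nabla f(x)\|)\,\nabla f(x), \tag{2}
$$
with $\sigma(0)=0$ and, for $v>0$, either
$$
\sigma(v)=\eta v^{-\lambda}\qquad\text{or}\qquad\sigma(v)=\eta_1v^{-\lambda_1}+\eta_2v^{\lambda_2}. \tag{3}
$$
All parameters are positive and $\lambda,\lambda_1<1$. For $f\in\mathcal F_n(L,M,\rho)$, the first factor makes $x^\star$ globally finite-time stable [4, Thm. 1]. The second makes it globally fixed-time stable if $\|\nabla f(x)\|\ge m\|x-x^\star\|^\beta$ for some $m,\beta>0$ and all $x$ [4, Thm. 2].

### C. Oracle model

A deterministic algorithm knows $n,L,M,\rho$. It queries points $x\in\mathbb R^n$, receives $(f(x),\nabla f(x))$, and finally returns a point $x_{\rm out}$. The queries and the output may be arbitrary functions of the earlier answers.

Let $\phi_t$, $t\in\mathbb R$, be the flow of $-\nabla f$. Lemma 1 collects the descent lemma and two forms of Gronwall's inequality; see [13, Sect. I.10].

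**Lemma 1.** *Let $\nabla f$ be $1$-Lipschitz.*

1. *For $h\in(0,1]$, $\ f(x-h\nabla f(x))\le f(x)-\frac h2\|\nabla f(x)\|^2$.*
2. *If a continuous, piecewise $C^1$ curve satisfies $\|\dot y+\nabla f(y)\|\le\epsilon(t)$, then for all $a$ and $t$,*
$$
\|y(t)-\phi_{t-a}(y(a))\|\le\Big|\int_a^te^{|t-u|}\epsilon(u)\,du\Big|.
$$
3. *$\|\nabla f(\phi_t(x))\|\le e^{|t|}\|\nabla f(x)\|$.*

## III. Main results

Theorem 1 gives an algorithm with cost $M^{\alpha\kappa}$ up to powers of $\Lambda$. Theorem 2 shows that, for $\kappa\ge100$ and large $n$, no deterministic algorithm does better.

Both proofs follow the same recursion. For $L=1$, condition (1) lets a trajectory linger away from $x^\star$ for a time $\tau\approx\kappa\log M$. A problem with horizon $\tau$ splits into $e^{\tau-2\tau_1}$ consecutive problems with horizon $\tau_1$ and one integration of cost $e^{\tau_1}$. The two costs balance at $\tau_1=\alpha\tau$, where
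$$
\alpha^2-3\alpha+1=0. \tag{4}
$$

### A. Upper bound

Call $z$ *$(v,\tau)$-slow* if $\|\nabla f(\phi_t(z))\|\le v$ for all $|t|\le\tau/2$.

**Lemma 2.** *Let $\nabla f$ be $1$-Lipschitz and let $v,\tau>0$. There is a deterministic procedure $\mathrm{Search}(x,v,\tau)$ that uses at most $C(1+\tau)^7e^{\alpha\tau}$ gradients and returns a point $z$ with $f(z)\le f(x)$. It correctly reports either "descent", meaning $f(z)\le f(x)-v^2$, or that $z$ is $(v,\tau)$-slow.*

*Proof.* For $\tau\le1$, run gradient descent with unit step. An iterate whose gradient has norm at most $v/2$ is slow by Lemma 1(3). Eight steps without such an iterate give descent.

For $\tau>1$, set
$$
\tau_1=\alpha\tau,\qquad V=\tfrac v4e^{\tau_1-\tau/2},\qquad J=\lceil\tau^2e^{\tau_1}\rceil,\qquad h=\frac{\tau_1}{2J}.
$$
Then
$$
h\le\frac{e^{-\tau_1}}{4\tau},\qquad hVe^{\tau/2}\le\frac v{16\tau}. \tag{5}
$$
Perform at most 32 rounds of the following steps.

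1. Call $\mathrm{Search}(\cdot,V,\tau_1)$ repeatedly, each time from the current point, until it returns a slow point $y_0$. If $\lceil v^2/V^2\rceil$ consecutive calls report descent, stop and report descent.
2. Compute $g_j=\nabla f(y_j)$ and $y_{j+1}=y_j-hg_j$ for $0\le j<4J$.
3. If all $\|g_j\|\le v/4$, return $z=y_J$ as slow. Otherwise start the next round at $y_j-g_j$ for some $j$ with $\|g_j\|>v/4$.

By Lemma 1(1), each round that does not terminate lowers $f$ by at least $v^2/32$. After 32 such rounds we report descent.

It remains to justify the report in step 3. Let $a=Jh=\tau_1/2$. For $t\ge0$, let $y(t)$ be the polygon with $y(jh)=y_j$, and for $t\le0$ let $y(t)=\phi_t(y_0)$. Since $4Jh\ge a+\tau/2$, this curve is defined for $|t-a|\le\tau/2$. Its defect $\|\dot y+\nabla f(y)\|$ vanishes for $t<0$ and is at most $h\|g_j\|$ on the $j$th segment.

We claim that $\|g_j\|\le2V$ for $j\le J$. If this holds for all smaller indices, then Lemma 1(2) and (5) give
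$$
\|y_j-\phi_{jh}(y_0)\|\le2hVe^a\le V.
$$
The claim follows because $y_0$ is $(V,\tau_1)$-slow. For $j\ge J$, the inequality $\|g_{j+1}\|\le(1+h)\|g_j\|$ then yields $\|g_j\|\le2Ve^{jh-a}$.

Now apply Lemma 1(2) in both time directions from $y(a)=z$:
$$
\|y(t)-\phi_{t-a}(z)\|\le
\begin{cases}
2hVe^{a-t},&t\le a,\\
2hV(t-a)e^{t-a},&t\ge a.
\end{cases}
$$
By (5), both bounds are at most $v/8$ for $|t-a|\le\tau/2$. For $a-\tau/2\le t\le0$, slowness of $y_0$ and Lemma 1(3) give $\|\nabla f(y(t))\|\le Ve^{\tau/2-\tau_1}=v/4$. On the polygon, the test in step 3 gives $\|\nabla f(y(t))\|\le(1+h)v/4\le v/2$. Hence $z$ is $(v,\tau)$-slow.

The worst-case cost $\mathcal N(\tau)$ satisfies
$$
\mathcal N(\tau)\le32\big(17e^{(1-2\alpha)\tau}\mathcal N(\alpha\tau)+8\tau^2e^{\alpha\tau}\big).
$$
By (4), the function $w(\tau)=e^{-\alpha\tau}\mathcal N(\tau)$ obeys $w(\tau)\le544\,w(\alpha\tau)+256\tau^2$. Since $544\alpha^7<1$ and $w\le8$ on $(0,1]$, we obtain $w(\tau)\le C(1+\tau)^7$. ∎

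**Theorem 1.** *For every $n$ and $\varepsilon\in(0,1)$, there is a deterministic algorithm that achieves $\|x_{\rm out}-x^\star\|\le\varepsilon$ for all $f\in\mathcal F_n(L,M,\rho)$ with at most*
$$
C\Lambda^{11}M^{\alpha\kappa}\lceil\log_2(1/\varepsilon)\rceil
$$
*gradient evaluations. It does not use function values.*

*Proof.* Normalize $L=1$ and set $\tau=\kappa\log M+1\le\Lambda$. Let $z$ be $(v,\tau)$-slow and let $r_\pm=\|\phi_{\pm\tau/2}(z)-x^\star\|$. By (1),
$$
r_--v\tau\le r_+\le e^{-1/\kappa}r_-\le\Big(1-\frac1{2\kappa}\Big)r_-.
$$
Thus $r_-\le2\kappa\tau v$, and
$$
\|z-x^\star\|\le r_-+v\tau/2\le3\kappa\tau v. \tag{6}
$$

Suppose $\|x-x^\star\|\le R$, so that $f(x)-f(x^\star)\le R^2/2$. Iterate $\mathrm{Search}$ from $x$ with $v=R/(6\kappa\tau)$. At most $18\kappa^2\tau^2$ calls can report descent before one returns a slow point. By (6), that point is within $R/2$ of $x^\star$. Start with $x=0$ and $R=1$, and repeat $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

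### B. Gates

The lower bound uses functions with an output coordinate that the flow switches on quickly but that an algorithm discovers late. Write $a_+=\max\{a,0\}$ and define
$$
Q'(a)=\min\{2a_+,1\},\qquad B'(a)=\min\{a_+,2\},\qquad H(a)=1+\tanh a,
$$
with $Q(0)=B(0)=0$. Let $S(a)=3a^2-2a^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. All functions below have locally Lipschitz gradients, and Hessian bounds are meant almost everywhere.

Let $x=(p,s)\in\mathbb R^d\times\mathbb R$ and $e_s=(0,1)$. A *$(\tau,\delta)$-gate* is a function
$$
E(x)=\tfrac12\|x\|^2-Q(s)-P(p)-\Psi(x) \tag{7}
$$
with the following properties.

- **(G1)** $P$ is a sum of convex functions of single coordinates, each with $2$-Lipschitz derivative. Also $P(0)=0$, $\nabla P(0)=0$, and $\|\nabla P\|\le\delta$.
- **(G2)** $0\le\Psi\le\delta$, $\|\nabla\Psi\|\le\delta$, and $\nabla\Psi$ is $\delta$-Lipschitz.
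- **(G3)** For every continuous input $u\ge0$, every solution of $\dot x=-\nabla E(x)+u(t)e_s$ with $\|x(0)\|\le3$ has $s(t)\ge1/2$ for all $t\ge\tau$.

We call $\tau$ the delay. The properties persist when $\tau$ or $\delta$ is increased.

For a family of gates with common $d$ and $P$, consider the following game. A player queries points, and an adversary answers with values of $(\Psi,\nabla\Psi)$. A coordinate is *revealed* once it is nonzero in an answered gradient. A query is *legal* if it vanishes in all unrevealed coordinates. The family is *$N$-hard* if the adversary has a strategy under which any $N$ successive legal queries all have $s=0$, and all the answers agree with one member of the family.

Lemma 3 is used to verify (G3).

**Lemma 3.** *Let $\delta,w\in(0,1]$ and $\ell=\log(6000/(\delta w))$. Suppose that $s(0)\ge-3$ and*
$$
\dot s\ge-s+Q'(s)+\delta wA(t)H'(s/w),\qquad0\le A(t)\le1.
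$$
*If $\int_{t_*}^{t_*+1}A\,dt\ge10^{-3}$ for some $t_*\ge\ell$, then $s(t)\ge1/2$ for all $t\ge t_*+1+\ell$.*

*Proof.* For $s\le1/2$ we have $-s+Q'(s)=|s|$. Since $H'(a)\ge(1-|a|)_+$, it follows that $\dot s\ge\max\{|s|,\delta wA\}$ in this range. In particular, the level $1/2$ cannot be crossed downward. Until that level is reached,
$$
s(t_*)\ge-3e^{-t_*}\ge-\frac{\delta w}{2000},\qquad s(t_*+1)\ge\frac{\delta w}{2000},
$$
and $\dot s\ge s$ afterwards. The level is therefore reached within a further time $\ell$. ∎

Take $d=0$ and $\Psi=\delta H(s)/2$. Lemma 3 with $w=1$ and $A=1/2$ shows that this is a gate with delay $1+2\log(6000/\delta)$. It is $1$-hard, because the first legal query is zero. We call it the *base gate*.

Lemma 4 places $K$ gates in series. Each gate drives a slowly moving coordinate, which enables the next gate. An algorithm has to open all $K$ gates in turn. The flow has to open only one, because the moving coordinate then crosses many bumps that push on a new output.

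**Lemma 4.** *There is a constant $C_1$ with the following property. Suppose that an $N$-hard family of $(\tau,\delta)$-gates exists. Let $K\ge1$ be an integer, let $\hat N=KN$, and assume*
$$
\delta(1+\tau+\log\hat N)\le1/C_1. \tag{8}
$$
*Then there is an $\hat N$-hard family of $(\hat\tau,C_1\delta)$-gates with $\hat d=K(d+2)$ and*
$$
\hat\tau=\log K+\log\hat N+\max\{\tau,\log\hat N\}+C_1\log(1/\delta). \tag{9}
$$

*Proof.* By (8), we may take $\delta$ smaller than any given absolute constant.

*Construction.* Set $V=\delta/\sqrt K$ and $\omega=1/\lceil100\hat N/\delta\rceil$. The new state is $(p,s)$, where
$$
p=V(y_1,c_1,\dots,y_K,c_K),\qquad y_i=(p_i,s_i)\in\mathbb R^{d+1},\quad c_i\in\mathbb R.
$$
Put $c_0=1$. Choose $\Psi_1,\dots,\Psi_K$ from the given family. For each $i$, let $b_i(a)=\sin^2(\pi a)$, except on at most $\hat N$ *deleted* cells $[j,j+1]$, $j\in\mathbb Z$, where $b_i=0$. Define
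$$
\begin{aligned}
G_i&=S(c_{i-1})\Psi_i(y_i)+\delta S(2s_i)H(c_i),\\
A&=S(\Sigma),\qquad\Sigma=S(c_K)+\sum_{i=1}^Kb_i(c_i/\omega),\\
\hat P&=V^2\sum_{i=1}^K\big(Q(s_i)+P(p_i)+B(c_i)\big),\\
\hat\Psi&=V^2\Big(\sum_{i=1}^KG_i+\delta\omega^2A\,H\big(s/(V\omega)\big)\Big).
\end{aligned}
$$
The new family consists of the functions (7) formed from $\hat P$ and $\hat\Psi$, over all choices of the $\Psi_i$ and the deleted cells.

*Properties (G1) and (G2).* The function $\hat P$ has the required form, and $\|\nabla\hat P\|\le V\sqrt{6K}\le3\delta$.

Each $G_i$ is nonnegative, and its value, gradient and Hessian are bounded by $C\delta$. Each variable occurs in at most two of the $G_i$. Their sum therefore has value at most $CK\delta$, gradient norm at most $C\sqrt K\delta$, and Hessian norm at most $C\delta$.

The derivatives of $A$ vanish where $\Sigma>1$. Where $\Sigma\le1$, the inequality $(b_i')^2\le4\pi^2b_i$ gives $\|\nabla\Sigma\|\le C/\omega$, independently of $K$. The Hessian of $\Sigma$ is diagonal with norm at most $C/\omega^2$. Hence
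$$
\|\nabla A\|\le C/\omega,\qquad\|\nabla^2A\|\le C/\omega^2.
$$
Thus $\delta\omega^2AH$ has value, gradient and Hessian bounded by $C\delta$ in the variables $(p,s)/V$. Returning to $(p,s)$ gives (G2) with parameter $C\delta$.

*Property (G3).* With $\Psi_{K+1}=0$, the dynamics are
$$
\begin{aligned}
\dot y_i&=-y_i+(\nabla P(p_i),Q'(s_i))+S(c_{i-1})\nabla\Psi_i(y_i)+2\delta S'(2s_i)H(c_i)e_s,\\
\dot c_i&=-c_i+B'(c_i)+\delta S(2s_i)H'(c_i)+S'(c_i)\Psi_{i+1}+\zeta_i,\\
\dot s&=-s+Q'(s)+\delta V\omega A\,H'\big(s/(V\omega)\big)+u,
\end{aligned} \tag{10}
$$
where $\zeta_i=\delta\omega^2H(s/(V\omega))\,\partial_{c_i}A$ satisfies $|\zeta_i|\le C\delta\omega\le\delta/100$.

We have $\|\dot y_i+y_i\|\le1+8\delta\le2$ and $\dot c_i\ge-c_i-\delta/100$. Initially, $\|y_i\|$ and $|c_i|$ are at most $3/V$. With $t_0=\log(3/(V\delta))$, it follows that
$$
\|y_i(t)\|\le3,\qquad c_i(t)\ge-2\delta\qquad(t\ge t_0).
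$$
Since $H'(2)>0.07$, the second line of (10) shows that, whenever $-2\delta\le c_i\le2$,
$$
\dot c_i\le5\delta,\qquad\text{and}\qquad\dot c_i\ge\delta/20\ \text{ if }s_i\ge1/2. \tag{11}
$$
At $c_i=1$ we have $\zeta_i=0$, because $1/\omega$ is an integer and $S'(1)=0$. Hence $\dot c_i\ge0$ there. The right-hand side is Lipschitz, so the set $\{c_i\ge1\}$ is forward invariant.

We apply Lemma 3 with $w=V\omega$, for which $\ell=t_0+\log(2000/\omega)$, and with
$$
t_*=t_0+\max\{\tau,\log(2000/\omega)\}.
$$
If all $c_i(t_0)\ge1$, then $c_K\ge1$ and $A=1$ from time $t_0$ on, and the integral condition holds.

Otherwise, let $i$ be the first index with $c_i(t_0)<1$. Then $S(c_{i-1})=1$ from time $t_0$ on. So $y_i$ follows the flow of a given gate with a nonnegative input, and $s_i(t)\ge1/2$ for $t\ge t_*$. For large $C_1$, (8) implies $5\delta(t_*+1-t_0)<1$. By (11), $c_i$ stays below $2$ until time $t_*+1$, and
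$$
\delta/20\le\dot c_i\le5\delta\qquad\text{on }[t_*,t_*+1].
$$
During this interval, the number of undeleted cells that $c_i/\omega$ crosses completely is at least
$$
\frac\delta{20\omega}-2-\hat N\ge\frac\delta{50\omega}.
$$
On the middle half of each such cell, $b_i\ge1/2$ and hence $A\ge1/2$. Therefore
$$
\int_{t_*}^{t_*+1}A\,dt\ge\frac\delta{50\omega}\cdot\frac{\omega/2}{5\delta}\cdot\frac12=10^{-3}.
$$

In both cases, Lemma 3 gives (G3) with delay $t_*+1+\ell$. This is at most (9), because
$$
2t_0\le\log K+C\log(1/\delta),\qquad\log(2000/\omega)\le\log\hat N+C\log(1/\delta).
$$

*Hardness.* At every query and for every $i$, the adversary deletes a cell containing $c_i/\omega$. Thus all $b_i$ and $b_i'$ vanish at all $\hat N$ queries.

Divide the queries into $K$ phases of length $N$. In phase $i$, the functions $\Psi_1,\dots,\Psi_{i-1}$ are already fixed. The adversary obtains $\Psi_i(y_i)$ and $\nabla\Psi_i(y_i)$ from a fresh copy of the given game. At the end of the phase it fixes a consistent $\Psi_i$.

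We show by induction over the queries that $s$, the $c_j$ with $j\ge i$, and the $y_j$ with $j>i$ stay unrevealed throughout phase $i$, and that $y_i$ is legal in its own game. Suppose this holds at the current query.

- Since $c_K=0$, we have $\Sigma=0$. The last term of $\hat\Psi$ vanishes together with its gradient.
- For $j>i$, we have $c_{j-1}=s_j=0$. So $G_j$ vanishes together with its gradient, whatever $\Psi_j$ is chosen later.
- By $N$-hardness, $s_i=0$. So the second term of $G_i$ vanishes together with its gradient.

The answer is therefore determined, and it reveals none of the listed coordinates. Its $y_i$ component is a multiple of $\nabla\Psi_i(y_i)$, which preserves legality. Phase $i+1$ starts with $y_{i+1}=0$, which is legal. This completes the induction, and all $\hat N$ queries have $s=0$. ∎

### C. Lower bound

From now on, let $\kappa\ge100$ and set
$$
T=\kappa\log M-37.
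$$
Lemma 5 turns a gate with delay $T$ into a member of the problem class.

**Lemma 5.** *There is a constant $C_2$ with the following property. Let $T>0$, let $E$ be a $(T,\delta)$-gate with $\delta\le1/(C_2\Lambda)$, and normalize $L=1+1/\Lambda$. Then there is $f\in\mathcal F_{d+1}(L,M,\rho)$ with minimizer $e_s$ that equals $E$ on $\{\|x-e_s\|\ge1/2\}$.*

*Proof.* Let $r=\|x-e_s\|$ and $\chi=S(4r-1)$, and define
$$
f=f_0-\chi(P+\Psi),\qquad f_0=\tfrac12\|x\|^2-Q(s).
$$
The matrix $\nabla^2f_0-\chi\nabla^2P$ is diagonal with entries in $[-1,1]$. Since $|P|\le\delta$ wherever $\chi$ varies, the remaining terms of $\nabla^2f$ have norm at most $C\delta$. Thus $\nabla f$ is $L$-Lipschitz for large $C_2$. Also $\|\nabla f-\nabla f_0\|\le C\delta r$, because this difference is bounded by $C\delta$ and vanishes for $r\le1/4$.

Set $\theta=12\rho\le1/8$ and $\mathcal B=\{\|p\|^2+|s|\le\theta\}$. On $\mathcal B$ we have $|r-1|\le\theta$. Let $W=\langle\nabla f_0,x-e_s\rangle$. For $s\ge1/2$, $W=r^2$. For $s\le1/2$ and $x\notin\mathcal B$,
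$$
W=\|p\|^2+|s|(1-s)\ge\max\{\|x\|^2,\theta/2\},
$$
so $r^2\le2\|x\|^2+2\le6W/\theta$. Hence $W\ge2\rho r^2$ outside $\mathcal B$. Since $C\delta\le\rho$, the gradient flow of $f$ satisfies
$$
\dot r\le-\rho r\qquad\text{outside }\mathcal B. \tag{12}
$$

Suppose a trajectory lies in $\mathcal B$ at times $t_1\le t_2$. By (12), $r$ cannot rise above $1+\theta$ after $t_1$, and it cannot return from below $1-\theta$. Thus $|r-1|\le\theta$ on $[t_1,t_2]$, and the trajectory follows the flow of $E$ on this interval. Since $s(t_2)<1/2$, (G3) gives $t_2-t_1<T$.

Consequently, (12) holds except on one interval of length at most $T$. On that interval, $r$ grows by a factor of at most $(1+\theta)/(1-\theta)\le e^{36\rho}$. Therefore
$$
r(t)\le e^{\rho(T+36)}e^{-\rho t}r(0).
$$
Finally, $\rho(T+36)=(1+1/\Lambda)(\log M-1/\kappa)\le\log M$, which proves (1). ∎

**Theorem 2.** *There is a constant $C$ such that the following holds for $\kappa\ge100$ and $n\ge\Lambda^CM^{\alpha\kappa}$. For every deterministic algorithm that makes at most*
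$$
\Lambda^{-C}M^{\alpha\kappa}
$$
*queries of function values and gradients, there is $f\in\mathcal F_n(L,M,\rho)$ with $\|x_{\rm out}-x^\star\|\ge1$.*

The output is thus no better than the origin, which requires no queries.

*Proof.* Normalize $L=1+1/\Lambda$. Choose $\delta_0=\Lambda^{-C_3}$ such that
$$
C_1^{2\log\Lambda}\delta_0\le\frac1{3C_1C_2\Lambda}. \tag{13}
$$
Choose $D=C_4\log\Lambda$ larger than both $1+C_1\log(1/\delta_0)$ and the delay of the base gate with parameter $\delta_0$.

If $\Lambda^{-C}M^{\alpha\kappa}<1$, the algorithm makes no queries, and a quadratic centered at a unit vector orthogonal to $x_{\rm out}$ proves the claim. Otherwise, $T>D$ when $C$ is large.

*A hard family.* Let $\tau_j=\alpha^jT$, and let $k\ge0$ be the first index with $\tau_{k+1}\le D$. Since $\tau_k>D\ge1$ and $T\le\Lambda$, we have $k\le2\log\Lambda$. Put $N_k=1$. For $j<k$, let $N_j$ be the largest power of two not exceeding $e^{\tau_{j+1}-D}$. Then
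$$
\log N_j\ge\tau_{j+1}-D-1\qquad(0\le j\le k).
$$

We show by downward induction that there is an $N_j$-hard family of $(\tau_j,C_1^{k-j}\delta_0)$-gates. The base gate settles $j=k$. For $j<k$, apply Lemma 4 with the integer $K=N_j/N_{j+1}$. Condition (8) follows from (13). By (9), the new delay is at most
$$
(\tau_{j+1}-\tau_{j+2}+1)+(\tau_{j+1}-D)+\tau_{j+1}+(D-1)=3\tau_{j+1}-\tau_{j+2},
$$
which equals $\tau_j$ by (4).

We obtain an $N_0$-hard family to which Lemma 5 applies. For large $C$,
$$
N_0\ge e^{\alpha T-D-1}\ge\Lambda^{-C}M^{\alpha\kappa}+1.
$$
Each application of Lemma 4 multiplies $d+2$ by at most $2K$. Hence $d+2\le2^{k+1}N_0$, and $n\ge d+1+N_0$ for large $C$.

*Arbitrary algorithms.* We use the rotation argument of [11], [12]. Treat $x_{\rm out}$ as one more query, so that there are at most $N_0$ queries. We assign orthonormal vectors $q_i\in\mathbb R^n$ to the coordinates of the gate as they are revealed.

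Given a query $x$, set $z_i=\langle q_i,x\rangle$ for revealed coordinates and $z_i=0$ for the others. Submit the legal query $z$ to the adversary. For each newly revealed coordinate, choose $q_i$ orthogonal to all earlier $q$'s and to all queries so far, including $x$. With $\Phi=Q+P+\Psi$, answer
$$
\tfrac12\|x\|^2-\Phi(z),\qquad x-\sum_i\partial_i\Phi(z)\,q_i.
$$
By (G1) and $Q'(0)=0$, only revealed coordinates contribute to the sum.

At the end, fix a consistent $\Psi$ and choose the remaining $q_i$ orthogonal to all queries. Then $z_i=\langle q_i,x\rangle$ for every coordinate and every query. Complete the $q_i$ to an orthonormal basis of $\mathbb R^n$. Adding coordinates on which $P$ and $\Psi$ do not depend preserves (G1)–(G3). Lemma 5, applied in this basis, gives $f\in\mathcal F_n(L,M,\rho)$.

Every query has $s=0$ and so lies at distance at least $1$ from $x^\star=e_s$. Near such points $f=E$, so all answers were those of $f$. The distance bound applies in particular to $x_{\rm out}$. ∎

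## IV. Application to scaled gradient flows

### A. Settling time and computational cost

**Corollary 1.** *For every $f\in\mathcal F_n(L,M,\rho)$, system (2) with the second factor in (3) is globally fixed-time stable. With the first factor, the solution from the origin reaches $x^\star$ by time $(LM)^\lambda/(\eta\lambda\rho)$. Nevertheless, for $\kappa\ge100$ and $n\ge\Lambda^CM^{\alpha\kappa}$, every deterministic scheme that computes the endpoint within distance $1/2$ needs more than $\Lambda^{-C}M^{\alpha\kappa}$ queries for some $f$ in the class.*

*Proof.* For the first claim, normalize $L=1$ and let $\tau=\kappa\log M+1$. By Lemma 1(3), every $x$ is $(v,\tau)$-slow with $v=e^{\tau/2}\|\nabla f(x)\|$. Thus (6) gives the growth condition of [4, Thm. 2] with $\beta=1$.

For general $L$, system (2) is a time change of the gradient flow. With the first factor, its settling time from the origin is
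$$
\frac1\eta\int_0^\infty\|\nabla f(\phi_t(0))\|^\lambda\,dt\le\frac1\eta\int_0^\infty(LMe^{-\rho t})^\lambda\,dt=\frac{(LM)^\lambda}{\eta\lambda\rho}.
$$
The last claim is Theorem 2. ∎

**Remark 1.** The gap is not caused by large gains. For $L=\eta=1$, $M=2$ and $\lambda=1/2$, the scaled trajectory from the origin has speed at most $\sqrt2$ and stops by time $2\sqrt2\,\kappa$. Computing its endpoint deterministically in unrestricted dimension takes $2^{\alpha\kappa}$ queries in the worst case, up to powers of $\kappa$.

### B. Euler discretization

Forward Euler schemes for (2) have the form
$$
x_{j+1}=x_j-h(\|\nabla f(x_j)\|)\,\nabla f(x_j),\qquad x_0=0. \tag{14}
$$
We allow any continuous $h:(0,\infty)\to(0,2/L]$, which may be tuned to $L$, $M$ and $\rho$. This includes ordinary gradient descent. It also includes $h=\min\{\Delta t\,\sigma,2/L\}$ for either factor in (3) and any time step $\Delta t$.

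**Theorem 3.** *There is a constant $C$ such that, for $\kappa\ge100$ and every continuous $h:(0,\infty)\to(0,2/L]$, there is $f\in\mathcal F_2(L,M,\rho)$ for which (14) satisfies*
$$
\|x_j-x^\star\|\ge1\qquad\text{for all }j\le\Lambda^{-C}M^{\kappa/2}.
$$

*Proof.* Normalize $L=1+1/\Lambda$, so that $h\le2$. Let $\delta=\Lambda^{-C_5}$ with $C_5$ large, and let $\omega=\delta^{-2}e^{-T/2}$. If $\omega>\delta/100$, then for large $C$ the claim concerns only $j=0$, and a quadratic proves it. Assume therefore that $\omega\le\delta/100$. We choose a speed $v$ as follows.

- *Case 1: $\delta h(\delta)\ge16\omega$.* By continuity and $h\le2$, there is $v\in[8\omega,\delta]$ with $vh(v)=16\omega$.
- *Case 2: $\delta h(\delta)<16\omega$.* Set $v=\delta$.

Let $\bar p\in[\delta/2,3\delta/4]$ be a multiple of $\omega$. Put $A(p)=\sin^2(\pi p/\omega)$ for $p\le\bar p+\omega/2$, and $A(p)=1$ beyond that point. In Case 2, replace $A$ by zero on $(-\infty,\bar p]$. Fix a smooth nondecreasing function $\Theta\ge0$ whose derivative has compact support and equals $1$ on $[-1,1]$. Define (7) on $\mathbb R^2$ by $P(0)=0$ and
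$$
P'(p)=\min\{p_+,\delta\},\qquad\Psi(p,s)=v\Theta(p)+\delta\omega^2A(p)H(s/\omega).
$$
Properties (G1) and (G2) hold with parameter $C\delta$.

To verify (G3), note that
$$
\dot p=-p+P'(p)+v\Theta'(p)+\zeta,\qquad|\zeta|\le2\pi\delta\omega\le v/2.
$$
Thus $p\ge-2v$ after time $t_0=\log(3/v)$, and $v/2\le\dot p\le4v$ whenever $-2v\le p\le\delta$. Once $p$ reaches $\bar p+\omega/2$, we have $A=1$ forever. Let
$$
t_*=\ell=\log(6000/(\delta\omega))\ge t_0+6.
$$
In Case 2, $p$ reaches $\bar p+\omega/2$ by time $t_0+6$, so $A=1$ on $[t_*,t_*+1]$. In Case 1, there are two possibilities. Either $A=1$ on the second half of this interval, or during the first half $p$ advances by at least $v/4\ge2\omega$ inside the periodic region. In the latter event $\int A\,dp\ge v/16$, and so $\int A\,dt\ge1/64$. Lemma 3 with $w=\omega$ now gives (G3) with delay
$$
2\ell+1=T+2\log(6000\delta)+1\le T.
$$

Let $f$ be the function from Lemma 5. At a point $(p,0)$ with $0\le p\le\bar p$ and $A(p)=0$, we have $\nabla f=(-v,0)$. From such a point, (14) advances $p$ by $vh(v)\le16\omega$. In Case 1 the iterates land on multiples of $\omega$, and in Case 2 the function $A$ vanishes on all of $[0,\bar p]$. Hence $s=0$, and so $\|x_j-x^\star\|\ge1$, for all
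$$
j\le\frac\delta{32\omega}=\frac{\delta^3e^{T/2}}{32}.
$$
This number is at least $\Lambda^{-C}M^{\kappa/2}$. ∎

**Remark 2.** Every step of the algorithm in Theorem 1 is a gradient step of size at most $1/L$. It differs from (14) in that its step sizes depend on the history and it resumes from earlier iterates. For fixed $M>1$, this lowers the worst-case cost by a factor of at least $M^{(1/2-\alpha)\kappa}$, up to powers of $\kappa$.

## V. Conclusion

Exponential stability and Lipschitz continuity make a scaled gradient flow converge in fixed time, but they do not make its limit cheap to compute. For $L/\rho\ge100$ and unrestricted dimension, the deterministic cost is $M^{\alpha L/\rho}$ with $\alpha=(3-\sqrt5)/2$, up to polynomial factors. Euler discretizations of the scaled flows with steps capped at $2/L$ have a strictly larger exponent.

The lower bound uses nonconvex functions in exponentially many variables, and it does not apply to the convex problems treated in [4, Sect. IV]. The optimal exponents for randomized algorithms, and for dimension polynomial in $L/\rho$, are not determined here.
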